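\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Int}{\operatorname{Int}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\allowdisplaybreaks

\begin{document}
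\title{\LARGE \bf Escape Rates of Safe Controllers for Linear Systems\\
and Affine Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safety filters based on control barrier functions (CBFs) can make a stable linear system diverge. This paper determines when no safe controller can avoid divergence, and how fast the divergence then is. We consider any stabilizable continuous-time linear system with finitely many affine state and input constraints that hold strictly at the origin. No boundedness, invertibility or genericity is assumed. We show that there are finitely many positive \emph{escape rates} such that, from almost every state that can be kept safe, either safe convergence is possible or the least exponential growth rate of a safe trajectory is one of them. We characterize these rates exactly, through nonnegative exponential polynomial solutions of the system and its adjoint. Linear programs and invariant zeros then identify them outside one degenerate case, and we prove that no semialgebraic test covers all cases. When there is no escape rate, every stabilizing linear controller admits a filter, with affine CBFs and one extra state, that gives exponential convergence from any prescribed compact subset of the interior of the viability kernel.
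\end{abstract}

\section{Introduction}

Controllers for aircraft and robots are expected to respect operating limits and also to bring the system to a desired equilibrium. A common design separates the two tasks. A nominal controller provides stability, and a \textit{safety filter} based on control barrier functions (CBFs) replaces its output with the nearest input that preserves safety~\cite{ames}.

The filter can undo the work of the nominal controller~\cite{chen,choi}. For linear systems with one affine constraint, Mestres, Mousavi and Ames~\cite{source} show that a positive real zero of an associated single-input system produces unbounded trajectories. They observe that unstable complex zeros may or may not do so, and leave the case of several constraints open. For that case,~\cite{multi} gives separate sufficient conditions for divergence and for stability, together with an example in which a positive real zero is harmless. Stable designs are available for a constraint of full relative degree~\cite{lawan}, and~\cite{linear} characterizes the stabilizing linear controllers that satisfy the CBF conditions globally. For general families of constraints, these results do not tell a designer whose filter diverges whether a better filter exists.

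Here we study this question, which concerns the gap between the states that can be kept safe and those that can be safely steered to the origin. Several cases are classical. For bounded inputs, the obstructions are the eigenvalues in the open right half-plane~\cite{sontag}, and for bounded outputs this role passes to the invariant zeros~\cite{saberi,stoorvogel}. For compact constraints in discrete time, the gap vanishes up to closure~\cite{darup}. For one-sided constraints, the additional obstructions are real eigenvalues or zeros. This is known for input constraints~\cite{brammer}, for right-invertible constraints~\cite{heemels}, and for discrete-time convex processes under a condition on their domain~\cite{eising}. A single-input system with a one-sided actuator limit and a one-sided position limit is already neither bounded nor right-invertible.

We make four contributions, for stabilizable linear systems with finitely many affine constraints that hold strictly at the origin. First, we show that safety can force divergence only at finitely many exponential rates, and that from almost every state it cannot force subexponential divergence (Theorem~\ref{thm:rates}). Second, we give a necessary and sufficient condition for a number to be such a rate, valid for all system data (Theorem~\ref{thm:certificate}). Third, we reduce this condition to linear programs and invariant zeros outside one degenerate case (Corollary~\ref{cor:tests}). In that case the answer can depend on whether a ratio of frequencies is rational (Proposition~\ref{prop:arithmetic}). Fourth, we show that safety filters with one extra state can stabilize every compact subset of the interior of the viability kernel exactly when there is no such rate (Theorem~\ref{thm:filter}).

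The main new step is Proposition~\ref{prop:key}. In the language of infinite-horizon duality~\cite{weitzman}, it says that if the transversality condition fails for solutions of polynomial growth, then it fails for exponential polynomials. The idea of testing positivity one real exponent at a time is borrowed from the theory of positive polynomials~\cite{powers,einsiedler}. The filter combines contractive polytopes~\cite{blanchini} with interpolation between invariant sets~\cite{nguyen}; semiglobal stabilization by nonlinear feedback was obtained in~\cite{stoorvogel}.

\section{Background}\label{sec:background}

This section states the problem and introduces the adjoint system.

\subsubsection*{Notation}
We write $[p]=\{1,\dots,p\}$, $\partial=d/dt$, $\one$ for the vector of ones, and $\hat f$ for the Laplace transform of $f$. Vector inequalities are componentwise, and a subscript $J$ selects the rows in $J$. An \emph{exponential polynomial} is a real-valued finite sum of terms $ct^ke^{st}$, and the numbers $s$ are its exponents. A smooth function on $[0,\infty)$ is in $\Ec_a$ if, for some $N$, it and each of its derivatives are $O(t^Ne^{at})$. To \emph{mollify} $f$ is to replace it with $\int\chi(h)f(\cdot+h)\,dh$, where $\chi$ is a smooth probability density supported in a short interval $[0,h_0]$. The \emph{zeros} of a polynomial matrix are the roots, with multiplicity, of the nonzero entries of its Smith form.

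Consider the system and constraints
\begin{align}
 \dot x&=Ax+Bu,\label{eq:system}\\
 0&\le Cx+Du+d,\label{eq:constraints}
\end{align}
with $x\in\real^n$, $u\in\real^m$ and $d\in\real^p$. The rows of~\eqref{eq:constraints} may be state constraints, input constraints, or the CBF inequalities of a given filter. A trajectory on $[0,\infty)$ with locally integrable input is \emph{safe} if~\eqref{eq:constraints} holds almost everywhere. As in~\cite{source}, the following assumptions are in force throughout.

\begin{assumption}\label{as:origin}
$d>0$.
\end{assumption}

\begin{assumption}\label{as:stab}
$(A,B)$ is stabilizable.
\end{assumption}

We fix any $K$ such that $A_0=A-BK$ is Hurwitz. Let $\Vc$ be the closure of the viability kernel, that is, of the set of initial states of safe trajectories. Define $\Nc$ in the same way using only safe trajectories with $x(t)\to0$. For $\sigma\ge0$, define $\Vc_\sigma$ using only those with $x(t)=O(t^Ne^{\sigma t})$ for some $N$. These sets are convex neighborhoods of the origin, and $\Nc\subset\Vc_\sigma\subset\Vc$. We call $\sigma>0$ an \emph{escape rate} if $\Vc_\lambda\ne\Vc_\sigma$ for all $\lambda\in[0,\sigma)$.

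\begin{problem}\label{prob}
Under Assumptions~\ref{as:origin}--\ref{as:stab}, find the escape rates, and determine when a safety filter can stabilize the states that can be kept safe.
\end{problem}

The \emph{adjoint system} is
\begin{align}\label{eq:adjoint}
 \dot w=-A^\top w+C^\top\mu,\qquad B^\top w=D^\top\mu .
\end{align}
Along trajectories of~\eqref{eq:system} and~\eqref{eq:adjoint},
\begin{align}\label{eq:balance}
 \partial(w^\top x)=\mu^\top(Cx+Du).
\end{align}

It is convenient to treat both systems alike. A \emph{conic system} consists of an equation $R(\partial)z=0$, with $R$ a real polynomial matrix, and an output $y=Lz\in\real^p$, with $L$ constant. Its solutions are smooth functions on $[0,\infty)$, and a solution is \emph{positive} if $y\ge0$. Two conic systems, with variables $z,z^*$ and outputs $y,\mu$, are \emph{paired} by a constant bilinear form if
\begin{align}\label{eq:paired}
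 \partial\pair{z^*}{z}=\mu^\top y
\end{align}
for all solutions. This notion is symmetric in the two systems, and the pairing of positive solutions is nondecreasing.

Our \emph{primal} system is~\eqref{eq:system} together with $\dot\vartheta=0$, where $z=(x,u,\vartheta)$ and $y=Cx+Du+d\vartheta$. Our \emph{dual} system is~\eqref{eq:adjoint} together with $\dot\varrho=d^\top\mu$, where $z^*=(w,\mu,\varrho)$. They are paired by $\pair{z^*}{z}=w^\top x+\varrho\vartheta$.

The initial states of positive primal solutions with $\vartheta=1$ are dense in $\Vc$, by mollification. Those of solutions in $\Ec_\sigma$ are dense in $\Vc_\sigma$. Indeed, a first mollification puts $x$ and $Bu$ in $\Ec_\sigma$. Replace $u$ with the least-norm input that satisfies~\eqref{eq:constraints} and has the same $Bu$. By Hoffman's bound~\cite{hoffman} this input is $O(1+\norm{x}+\norm{Bu})$, and we mollify again.

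We use Tucker's theorem~\cite{tucker}: for any matrix $P$ over an ordered field, there are vectors $v,\ell$ with
\begin{align}\label{eq:tucker}
 Pv\ge0,\quad \ell\ge0,\quad \ell^\top P=0,\quad Pv+\ell>0 .
\end{align}
In particular, $Pv$ and $\ell$ have complementary supports.

\section{Growth of Safe Trajectories}\label{sec:growth}

In this section we find intervals across which the growth rate of a positive solution can be lowered, with an arbitrarily small change of its initial value.

Fix a conic system. By the Smith form of $R$ (cf.~\cite{polderman}), its solutions are
\begin{align}\label{eq:param}
 z=z^0+Z(\partial)\xi .
\end{align}
Here $Z$ is a polynomial matrix, $\xi$ is an arbitrary smooth function, and $z^0$ ranges over a finite-dimensional space of exponential polynomial solutions, whose exponents we call \emph{autonomous}. Both $z^0$ and $\xi$ are obtained from $z$ by differential operators with constant coefficients. Let $P=LZ$. For any $J\subset[p]$, a unimodular change of $\xi=(\xi_1,\xi_2)$ gives
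\begin{align}\label{eq:block}
 \begin{bmatrix}P_J\\P_{J^c}\end{bmatrix}
 =\begin{bmatrix}P_{11}&0\\P_{21}&P_{22}\end{bmatrix},
\end{align}
with $P_{11}$ of full column rank over $\real(s)$. Blocks may be empty.

An interval $(a,b)$, with $-\infty<a<b\le\infty$, is \emph{regular} if there are $J$ and polynomial vectors $\ell,v$ such that:
\begin{itemize}
\item no autonomous exponent and no zero of $P_{11}$ has real part in $(a,b)$;
\item $\ell^\top P_{11}=0$, and each entry of $\ell$ and of $P_{22}v$ is a nonzero combination, with nonnegative coefficients, of the polynomials $(s-a)^j(b-s)^k$ (with $k=0$ if $b=\infty$).
\end{itemize}

\begin{lemma}\longthmtitle{Regular intervals}\label{lem:regular}
Every real number is the left endpoint of a bounded regular interval and the right endpoint of another. Moreover, $(a,\infty)$ is regular for large $a$.
\end{lemma}
\begin{proof}
Order $\real(s)$ by the sign just to the right of the given number, just to its left, or near $+\infty$. Apply~\eqref{eq:tucker} to $P$, clear denominators, and let $J$ be the support of $\ell$. Since $P_Jv=0$, the first block of $v$ vanishes. Thus $\ell_J$ and $P_{22}v_2$ are positive on a one-sided neighborhood, which we shrink to avoid the real parts of the finitely many exponents and zeros. By Bernstein's theorem (cf.~\cite{powers}), every polynomial that is positive on a bounded open interval has the required form. For $(a,\infty)$, the Taylor coefficients at $a$ are nonnegative when $a$ is large.
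\end{proof}

\begin{lemma}\longthmtitle{A positive kernel}\label{lem:kernel}
Let $(a,b)$ be regular and $N\ge0$. There is a smooth $\psi:\real\to\real$ such that, for every entry $q$ of $\ell$ or $P_{22}v$,
\begin{align*}
 q(\partial)\psi\ge0\ \text{on }\real,\qquad q(\partial)\psi\ge(1+t)^Ne^{at}\ \text{for }t\ge0 .
\end{align*}
For $t\ge1$, $\psi$ is a polynomial times $e^{at}$. For $t\le-1$, it is a polynomial times $e^{bt}$, or zero if $b=\infty$.
\end{lemma}
\begin{proof}
The operators $\partial-a$ and $b-\partial$ have the nonnegative fundamental solutions $k_a=e^{at}1_{t>0}$ and $k_b=e^{bt}1_{t<0}$. Take a smooth $\varphi$ that is positive on $(-1,1)$ and zero elsewhere, and let $\psi=k_a^{*M}*k_b^{*M}*\varphi$, omitting $k_b$ if $b=\infty$. The convolutions converge because $a<b$. We have $(\partial-a)^M\psi=0$ for $t\ge1$ and, if $b<\infty$, $(b-\partial)^M\psi=0$ for $t\le-1$. For $j,k<M$,
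\begin{align*}
 (\partial-a)^j(b-\partial)^k\psi=k_a^{*(M-j)}*k_b^{*(M-k)}*\varphi .
\end{align*}
This is nonnegative, and at least a positive multiple of $(1+t)^{M-j-1}e^{at}$ for $t\ge0$. Take $M$ large and rescale.
\end{proof}

\begin{lemma}\longthmtitle{Lowering the growth rate}\label{lem:descent}
Let $(a,b)$ be regular and $\lambda\in(a,b)$. Let $z$ be a positive solution, with $z\in\Ec_\lambda$ if $b<\infty$. Then $z(0)$ is a limit of initial values of positive solutions in $\Ec_a$.
\end{lemma}
\begin{proof}
For later use, we first assume only that $y_J\ge-\delta e^{\lambda t}\one$ with $\delta\ge0$. Write $\beta(t)=(1+t)^Ne^{at}+\delta e^{\lambda t}$, where $N$ may increase finitely many times. By regularity $z^0\in\Ec_a$, so $\ell(\partial)^\top y_J=\ell(\partial)^\top L_Jz^0\in\Ec_a$. Multiplying by $\psi(T-t)$ and integrating by parts gives
\begin{align*}
 \int_0^\infty[\ell(\partial)\psi](T-t)^\top\big(y_J(t)+\delta e^{\lambda t}\one\big)\,dt\le c\,\beta(T).
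\end{align*}
Both factors are nonnegative, so $\int_{T-1}^T\norm{y_J}=O(\beta(T))$. After mollifying $z$, each derivative of $y_J$ is $O(\beta)$.

The Smith form of $P_{11}$ gives $q(\partial)\xi_1=H(\partial)(y_J-L_Jz^0)$, where $H$ is a polynomial matrix and the scalar polynomial $q$ has no root with real part in $(a,b)$. We invert one factor $\partial-s$ of $q$ at a time. If $\Re s\le a$ we integrate from $0$. If $\Re s\ge b$ we integrate from $\infty$, which is valid because $\xi_1\in\Ec_\lambda$. We obtain
\begin{align}\label{eq:xi1}
 \norm{\partial^k\xi_1(t)}\le c_k\,\beta(t),\qquad k\ge0 .
\end{align}
For a fixed mollifier, $N$ and $c_k$ are independent of $\delta$, and depend on the original $z$ only through its restriction to $[0,h_0]$.

Now let $\delta=0$ and $b<\infty$, and fix $\lambda'\in(\lambda,b)$. Multiply $\xi_2$ by a smooth cutoff that passes from $1$ to $0$ on $[T,T+1]$. This changes neither $y_J$ nor the solution on $[0,T]$. The new $y_{J^c}$ is $O(e^{\lambda'T})$ on $[T,T+1]$ and $O(t^Ne^{at})$ afterwards, uniformly in $T$. Take $\psi$ from Lemma~\ref{lem:kernel} for this $N$, and add $Me^{\lambda'T}v(\partial)\psi(t-T)$ to $\xi_2$. For a large $M$ independent of $T$, the result is a positive solution in $\Ec_a$. Its initial value has changed by at most a polynomial in $T$ times $e^{(\lambda'-b)T}$, which tends to zero. If $b=\infty$, take $T=2$ and a large multiple of $v(\partial)\psi(t-2)$, which vanishes near $t=0$.
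\end{proof}

The next result provides a dual solution whenever a state cannot be kept safe at a given growth rate.

\begin{lemma}\longthmtitle{Separation}\label{lem:separation}
Let $(x,u)$ be a safe trajectory. Suppose that either $\lambda=0$ and $x(0)\notin\Nc$, or $\lambda>0$ lies in a bounded regular interval of the primal system and $x(0)\notin\Vc_\lambda$. Then there is a positive dual solution $z^*\in\Ec_{-\lambda}$ such that $\mu$ is integrable, $z^*(t)\to0$, and $w(0)^\top x(1)+\varrho(0)>0$.
\end{lemma}
\begin{proof}
Consider the trajectories $(\bar x,\bar u)$ with $\bar x(0)=x(1)$ and $\bar u=-K\bar x+g$, where $g$ is continuous with compact support in $[0,\infty)$. We claim that, for some $\delta>0$, none of them satisfies
\begin{align}\label{eq:relaxed}
 C\bar x+D\bar u\ge-\phi,\qquad \phi(t)=d+\delta e^{\lambda t}\one .
\end{align}
Suppose otherwise, and for each $\delta$ append such a trajectory to $(x,u)|_{[0,1]}$. If $\lambda=0$, rescaling these trajectories shows that $x(0)\in\Nc$, a contradiction.

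If $\lambda>0$, mollify them twice with a fixed narrow kernel. This gives solutions $z^\delta\in\Ec_\lambda$ with $\vartheta=1$ and $y^\delta\ge-\delta e^{\lambda t}\one$. They agree near $t=0$, so they share $z^0$ and an initial state outside $\Vc_\lambda$, and they satisfy~\eqref{eq:xi1} uniformly. By the Arzel\`a--Ascoli theorem and~\eqref{eq:xi1}, there is $\xi_1$ such that, along a sequence $\delta\to0$,
\begin{align*}
 \sup_{t\ge0}e^{-\lambda t}\norm{\partial^k(\xi_1^\delta-\xi_1)(t)}\to0\quad\text{for every }k .
\end{align*}
Replacing $\xi_1^\delta$ with $\xi_1$ gives $y_J\ge0$ and $y_{J^c}\ge-o(1)e^{\lambda t}\one$. Adding $o(1)v(\lambda)e^{\lambda t}$ to $\xi_2^\delta$ then gives positive solutions in $\Ec_\lambda$ whose initial states converge to a point outside $\Vc_\lambda$. This contradiction proves the claim.

The functions with components $(C\bar x+D\bar u)_i/\phi_i$ form an affine subspace of $C_0([0,\infty),\real^p)$, which misses the open convex set $\{f:f>-\one\}$. By the Hahn--Banach and Riesz theorems, there is a nonzero vector measure $\mu\ge0$ with $\int\phi^\top d\mu<\infty$ such that, for all $g$,
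\begin{align}\label{eq:HB}
 \int(C\bar x+D\bar u)^\top d\mu\le-\int\phi^\top d\mu .
\end{align}
Define $\varrho(t)=-d^\top\mu([t,\infty))$ and
\begin{align*}
 w(t)=-\int_{[t,\infty)}e^{A_0^\top(\tau-t)}(C-DK)^\top d\mu(\tau).
\end{align*}
The left side of~\eqref{eq:HB} equals $-w(0)^\top x(1)+\int g^\top(D^\top d\mu-B^\top w\,dt)$. Since $g$ is arbitrary, $D^\top d\mu=B^\top w\,dt$. Hence the dual equations hold as distributions, and $w(0)^\top x(1)+\varrho(0)>0$.

An atom $\mu_0$ at $t=0$ has $D^\top\mu_0=0$, and changes the last quantity by $\mu_0^\top(Cx(1)+d)$. This is nonnegative, because the states that admit an input satisfying~\eqref{eq:constraints} form a closed set containing $x(1)$. The inequality thus holds for the right limits at $0$, and mollifying $(w,\mu,\varrho)$ completes the proof.
\end{proof}

\section{Solutions of Polynomial Growth}\label{sec:polynomial}

Here we study the endpoints of regular intervals. After division by an exponential, the solutions of interest lie in $\Ec_0$. Throughout the section we work with any two paired conic systems.

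Let $\torus^q$ be a torus, $q\ge0$, and let $\omega\in\real^q$. Consider a function $\tilde z(t,\theta)$ that is a polynomial in $t$ whose coefficients are real trigonometric polynomials in $\theta\in\torus^q$. For a polynomial matrix $r$, write $r\tilde z=r(\partial_t+\omega\cdot\nabla_\theta)\tilde z$. We call $\tilde z$ a \emph{model} if $R\tilde z=0$ and each nonzero component of $L\tilde z$ has a leading coefficient that is positive on all of $\torus^q$. In that case $\tilde z(t,\omega t)$ is a solution, and it is positive for large $t$. If $\tilde z$ is a model, then so are its translates, $\partial_t\tilde z$, and $\tilde z+M\partial_t\tilde z$ for every $M\in\real$. Its mean over $\theta$ is a \emph{polynomial model}, that is, one with $q=0$, whose outputs have the same degrees.

\begin{lemma}\longthmtitle{Comparison with a model}\label{lem:model}
Let $z\in\Ec_0$ be a positive solution with $z=O(t^{N-1})$, $N\ge1$. Let $r$ be a polynomial row vector and $\kappa>0$ a trigonometric polynomial on $\torus^q$. There is a model $\tilde z$ of degree less than $N$, with only the Fourier modes of $\kappa$, such that as $\epsilon\downarrow0$,
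\begin{align*}
 \int_0^\infty\! e^{-\epsilon t}\kappa(\omega t)\,r(\partial)z\,dt\le\int_0^\infty\! e^{-\epsilon t}(r\tilde z)(t,0)\,dt+O(1).
\end{align*}
\end{lemma}
\begin{proof}
Give the space of real trigonometric polynomials with the modes of $\kappa$ a polyhedral norm. The translates of $\kappa$ form a compact set of positive functions. They therefore lie in a polyhedral cone $\mathcal P$ whose nonzero elements are positive functions. Let
\begin{align*}
 v_\epsilon(\theta)=\int_0^\infty e^{-\epsilon t}\kappa(\omega t-\theta)z(t)\,dt,
\end{align*}
and write $\nabla_\epsilon=\epsilon+\omega\cdot\nabla_\theta$. Integrating by parts, the integral to be bounded is $(r(\nabla_\epsilon)v_\epsilon)(0)+O(1)$. Likewise, for a fixed $M$ and all small $\epsilon$, $v_\epsilon$ lies in the polytope
\begin{align*}
 \norm{R(\nabla_\epsilon)v}\le M,\quad \norm{v}\le M\epsilon^{-N},\quad L_iv\in\mathcal P\ \ (i\in[p]).
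\end{align*}
Maximize $(r(\nabla_\epsilon)v)(0)$ over this polytope. The candidate vertices are finitely many rational functions of $\epsilon$, and a rational function has constant sign for small $\epsilon>0$. Hence one rational function $v(\epsilon)$ is optimal for all small $\epsilon$.

Let $\tilde z(t,\cdot)=\operatorname{Res}_{\epsilon=0}e^{\epsilon t}v(\epsilon)$, which has degree less than $N$. Since $R(\nabla_\epsilon)v(\epsilon)$ has no pole at $0$, $R\tilde z=0$. The leading Laurent coefficient of $L_iv(\epsilon)$ lies in $\mathcal P$, so $\tilde z$ is a model. Finally, the Laplace transform of $(r\tilde z)(t,0)$ is the principal part of the optimal value.
\end{proof}

Lemma~\ref{lem:model} controls long averages of $y$ and $\mu$, whereas the pairing depends on their pointwise product. The next result shows that their peaks cannot line up.

\begin{lemma}\longthmtitle{Correlation bound}\label{lem:correlation}
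Let $z,z^*$ be positive solutions and let $\rho$ be the rank of the pairing. For $T>0$ and $|h|\le T/4$,
\begin{align*}
 \int_T^{2T}\!\mu(t)^\top y(t+h)\,dt\le\frac{16\rho}{T}\sum_{i=1}^p\int_{T/4}^{4T}\!\mu_i\int_{T/4}^{4T}\!y_i .
\end{align*}
\end{lemma}
\begin{proof}
Denote the left side by $X$ and the right side by $16\rho Y$. On $[T/4,5T/4]^2$, define
\begin{align*}
 k(t,\tau)&=\pair{z^*(t+2T)}{z(\tau+2T)}-\pair{z^*(t)}{z(\tau)}\\
 &=\int_0^{2T}\mu(t+s)^\top y(\tau+s)\,ds .
\end{align*}
This kernel is nonnegative, has rank at most $2\rho$, and has mean at most $2Y$. Equip the span of the functions $k(t,\cdot)$ with the normalized $L^1$ norm. By Auerbach's lemma, it has a basis of unit vectors $g_j$ whose coordinate functionals have norm one. Hence $k(t,\tau)\le F(t)G(\tau)$, where $F(t)=\norm{k(t,\cdot)}$ has mean at most $2Y$ and $G=\sum_j|g_j|$ has mean at most $2\rho$. For $t\in[T/2,T]$ we have $X\le k(t,t+h)$. By the Cauchy--Schwarz inequality,
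\begin{align*}
 \frac{\sqrt X}{2}\le\frac1T\int_{T/2}^T\sqrt{F(t)G(t+h)}\,dt\le\sqrt{4\rho Y},
\end{align*}
which is the claim.
\end{proof}

For a positive solution $z^*$ of one system and a model $\tilde z$ of the other, define
\begin{align*}
 \Lambda(z^*,\tilde z)=\lim_{t\to\infty}\pair{z^*(t)}{\tilde z(t,\omega t)}\in(-\infty,\infty].
\end{align*}
The limit exists because the pairing is eventually nondecreasing.

\begin{lemma}\longthmtitle{From models to solutions}\label{lem:transfer}
Let $z,z^*\in\Ec_0$ be positive solutions. Suppose that
\begin{enumerate}
\item $\Lambda(z^*,\tilde z)\le0$ for every model $\tilde z$;
\item whenever $y_i$ is integrable, there is $b_i\ge1$ such that $\int_0^T\mu_i=O(T^{b_i})$ and $\int_0^\infty t^{b_i-1}y_i<\infty$.
\end{enumerate}
Then $\pair{z^*(0)}{z(0)}\le0$.
\end{lemma}
\begin{proof}
Fix $N\ge1$ with $z=O(t^{N-1})$. Let $a_i-1$ be the largest degree of the $i$th output of a polynomial model of degree less than $N$, with $a_i=0$ if that output always vanishes. Then
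\begin{align}\label{eq:moments}
 \hat y_i(\epsilon)=O(\epsilon^{-a_i}),\qquad \int_0^\infty\! t^{a_i-1}\mu_i<\infty\ \text{ if }a_i\ge1 .
\end{align}
The first bound is Lemma~\ref{lem:model} with $\kappa=1$ and $r=L_i$, and it implies $\int_0^Ty_i=O(T^{a_i})$. The second follows from 1) and~\eqref{eq:paired}. If $a_i=0$, then $y_i$ is integrable and 2) applies.

\emph{Step 1: the limit pairing is an exponential polynomial.}
Sum Lemma~\ref{lem:correlation} over $T,2T,4T,\dots$. By~\eqref{eq:moments} and 2), the $i$th term of the sum is bounded by a multiple of the tail of one of the convergent integrals above. Thus
\begin{align}\label{eq:tail}
 \sup_{|h|\le T/4}\int_T^\infty\mu(t)^\top y(t+h)\,dt\to0\quad\text{as }T\to\infty .
\end{align}
Therefore $\Pi(h)=\lim_{t\to\infty}\pair{z^*(t)}{z(t+h)}$ is finite, continuous and polynomially bounded on $\real$. The kernel $\Pi(\tau-t)$ is a pointwise limit of kernels of rank at most $\rho$, so the translates of $\Pi$ span a finite-dimensional space. A continuous function with this property is an exponential polynomial~\cite{anselone}. The polynomial bound makes its exponents imaginary. For $h\ge0$,
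\begin{align}\label{eq:Pi}
 \Pi(h)=\pair{z^*(0)}{z(h)}+\int_0^\infty\mu(t)^\top y(t+h)\,dt,
\end{align}
so it suffices to prove that $\Pi\le0$.

Write $\Pi(h)=\sum_kh^k\Pi_k(\omega h)$, where the $\Pi_k$ are trigonometric polynomials on a torus and $\omega$ has rationally independent entries. Fix a trigonometric polynomial $\kappa>0$ on that torus. By Hermite interpolation, choose real polynomials $q_i$ such that, for every frequency $\nu$ of $\kappa(\omega t)$,
\begin{align}\label{eq:hermite}
 q_i^{(k)}(\ii\nu)=\int_0^\infty t^ke^{\ii\nu t}\mu_i(t)\,dt,\qquad 0\le k<a_i .
\end{align}
Take $q_i=0$ if $a_i=0$, and let $r(s)=\pair{z^*(0)}{\cdot}+\sum_iq_i(s)L_i$.

\emph{Step 2: $\Pi$ and $r(\partial)z$ have the same averages.}
We claim that
\begin{align}\label{eq:abel}
 \epsilon\int_0^\infty e^{-\epsilon h}\kappa(\omega h)\big(\Pi-r(\partial)z\big)(h)\,dh\to0 .
\end{align}
By~\eqref{eq:Pi}, it is enough to show, for $s=\epsilon+\ii\nu$ and each $i$, that
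\begin{align}\label{eq:double}
 \epsilon\iint_{t,h\ge0}\!e^{-sh}\mu_i(t)y_i(t+h)=\epsilon\,q_i(s)\hat y_i(s)+o(1).
\end{align}
By~\eqref{eq:tail}, the region $t\ge4h$ contributes $o(1)$, even with the integrand replaced by its modulus. Elsewhere, $e^{-\epsilon h}\le e^{-\epsilon(t+h)/5}$. If $a_i=0$, the remaining region contributes at most a constant times $\epsilon\int e^{-\epsilon\tau/5}(1+\tau)^{b_i}y_i(\tau)\,d\tau$. This tends to zero by dominated convergence.

If $a_i\ge1$, the region $1/\epsilon\le t\le4h$ contributes at most $\epsilon\hat y_i(\epsilon/5)\int_{1/\epsilon}^\infty\mu_i$, which is $o(1)$ by~\eqref{eq:moments}. The region $t\le1/\epsilon$ contributes
\begin{align*}
 \epsilon\int_0^{1/\epsilon}\mu_i(t)e^{st}\big(\hat y_i(s)+O(1+t^{a_i})\big)\,dt .
\end{align*}
By~\eqref{eq:moments} and dominated convergence, $\epsilon\int_0^{1/\epsilon}(1+t^{a_i})\mu_i\to0$. Expanding $e^{\epsilon t}$ to order $a_i-1$ and using~\eqref{eq:hermite} then gives
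\begin{align*}
 \int_0^{1/\epsilon}\mu_i(t)e^{st}dt=q_i(s)+o(\epsilon^{a_i-1}).
\end{align*}
Since $|\hat y_i(s)|=O(\epsilon^{-a_i})$, this proves~\eqref{eq:double}.

\emph{Step 3: the sign of $\Pi$.}
Let $\tilde z$ be a model of degree less than $N$ with the modes of $\kappa$. Its $i$th output has degree less than $a_i$, as one sees by averaging over $\theta$. Hence~\eqref{eq:paired} and~\eqref{eq:hermite} give $\Lambda(z^*,\tilde z)=(r\tilde z)(0,0)$. Applying 1) to the translates of $\tilde z+M\partial_t\tilde z$, for all real $M$, shows that $(r\tilde z)(t,0)$ is a nonpositive constant.

Now apply Lemma~\ref{lem:model} to $r$ and to $-r$, and use~\eqref{eq:abel}. It follows that $\epsilon\int_0^\infty e^{-\epsilon h}\kappa(\omega h)\Pi(h)\,dh$ is bounded as $\epsilon\downarrow0$, with nonpositive upper limit. If $k$ is the degree of $\Pi$, this quantity equals $\epsilon^{-k}(k!\int\kappa\Pi_k+o(1))$, where the integral is the mean over the torus. Since $\kappa>0$ is arbitrary, $k=0$ and $\Pi_0\le0$.
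\end{proof}

We will verify hypothesis 1) by induction on the degree, using the following observation. Suppose that $\Lambda(z^*,\cdot)\le0$ on all translates of $\partial_t\tilde z$. Choose $t_0$ so that $L\tilde z\ge0$ and $L\partial_t\tilde z\ge0$ on $[t_0,\infty)\times\torus^q$. By monotonicity of the pairing, $\pair{z^*(t)}{\partial_t\tilde z(\tau,\theta)}\le0$ for all $t\ge0$, $\tau\ge t_0$ and $\theta$. Integrating in $\tau$ gives
\begin{align}\label{eq:freeze}
 \Lambda(z^*,\tilde z)\le\liminf_{t\to\infty}\pair{z^*(t)}{\tilde z(t_0,\omega t)} .
\end{align}

\begin{proposition}\longthmtitle{Reduction to exponential polynomials}\label{prop:key}
Suppose that two paired conic systems have positive solutions $z,z^*\in\Ec_0$ with $\pair{z^*(0)}{z(0)}>0$. Then they have such solutions that are exponential polynomials with imaginary exponents.
\end{proposition}
\begin{proof}
Suppose that no such exponential polynomials exist. We first show, by induction on the degree, that $\Lambda(z^*,\tilde z)\le0$ for every positive $z^*\in\Ec_0$ and every polynomial model $\tilde z$. This is trivial for $\tilde z=0$. If it fails for a model of least degree, then~\eqref{eq:freeze} shows that the Laplace transform of $\pair{z^*(t)}{\tilde z(t_0)}$ tends to $+\infty$ as $\epsilon\downarrow0$. Lemma~\ref{lem:model}, applied to $z^*$ with $\kappa=1$, gives a polynomial model $\tilde z^*$ with $\pair{\tilde z^*(t)}{\tilde z(t_0)}>0$ for large $t$. Suitable translates of $\tilde z^*$ and $\tilde z$ contradict our supposition. The same conclusion holds with the systems exchanged.

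Consequently, hypothesis 2) of Lemma~\ref{lem:transfer} holds for every positive pair in $\Ec_0$, in either order. Indeed, if $\mu_i$ is integrable we take $b_i=1$. Otherwise, Lemma~\ref{lem:model} gives $b_i\ge1$ with $\int_0^T\mu_i=O(T^{b_i})$, and a polynomial model whose $i$th output has degree $b_i-1$. The pairing of that model with $z$ is bounded above, so $\int t^{b_i-1}y_i<\infty$.

Now apply Lemma~\ref{lem:transfer} with the systems exchanged, to $z^*$ and a positive exponential polynomial solution of the first system with imaginary exponents. Hypothesis 1) holds by our supposition, so their pairing is nonpositive. The same is true for all time shifts of $z^*$, so $\Lambda(z^*,\tilde z)\le0$ for every model $\tilde z$. A second application of Lemma~\ref{lem:transfer} gives $\pair{z^*(0)}{z(0)}\le0$, a contradiction.
\end{proof}

\section{Escape Rates}\label{sec:rates}

\subsection{Unavoidable Divergence}

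We return to~\eqref{eq:system}--\eqref{eq:constraints}. Our first main result describes how slowly a safe trajectory can grow.

\begin{theorem}\longthmtitle{Finitely many escape rates}\label{thm:rates}
Under Assumptions~\ref{as:origin}--\ref{as:stab}, there are finitely many escape rates $\sigma_1<\dots<\sigma_k$, possibly none. With $\sigma_0=0$,
\begin{align*}
 \Nc=\Vc_{\sigma_0}\subsetneq\Vc_{\sigma_1}\subsetneq\dots\subsetneq\Vc_{\sigma_k}=\Vc .
\end{align*}
From each state in $\Int(\Nc)$, some safe trajectory converges to the origin. Moreover, for $j\in[k]$:
\begin{enumerate}
\item from each state in $\Int(\Vc_{\sigma_j})$, some safe trajectory satisfies $x(t)=O(t^Ne^{\sigma_jt})$ for some $N$;
\item from each state outside $\Vc_{\sigma_{j-1}}$, every safe trajectory satisfies $\norm{x(t)}\ge t^{-N}e^{\sigma_jt}$ for some $N$ and all large $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
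Let $(a,b)$ be regular for the primal system, with $a\ge0$. By Lemma~\ref{lem:descent}, $\Vc_\sigma=\Vc_a$ for $\sigma\in[a,b)$, and $\Vc_a=\Vc$ if $b=\infty$. By Lemma~\ref{lem:regular} and compactness, $\sigma\mapsto\Vc_\sigma$ is a right-continuous step function with finitely many jumps and final value $\Vc$. A convex set and its closure have the same interior, which gives 1) and the statement about $\Int(\Nc)$.

For 2), take $\lambda\in(\sigma_{j-1},\sigma_j)$ close to $\sigma_j$. Then $\lambda$ lies in a bounded regular interval of the primal system, and $-\lambda$ lies in a regular interval $(-\sigma_j,b)$ of the dual system. Apply Lemma~\ref{lem:separation}, and then Lemma~\ref{lem:descent} to the dual system. We obtain a positive dual solution with
\begin{align}\label{eq:witness}
 z^*\in\Ec_{-\sigma_j},\qquad w(0)^\top x(1)+\varrho(0)>0 .
\end{align}
The function $w(t)^\top x(t+1)+\varrho(t)$ is nondecreasing and $\varrho(t)\to0$. Thus $\norm{w(t)}\norm{x(t+1)}$ is eventually bounded away from zero, which proves 2).

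It remains to show that $\Vc_0=\Nc$. Otherwise there is a positive primal solution $z\in\Ec_0$ with $\vartheta=1$ and $x(0)\notin\Nc$. Lemma~\ref{lem:separation} gives a positive $z^*\in\Ec_0$ with $\pair{z^*(0)}{z(1)}>0$. Since $z^*(t)\to0$, induction on the degree and~\eqref{eq:freeze} show that $\Lambda(z^*,\tilde z)\le0$ for every model. Since $\mu$ is integrable, hypothesis 2) of Lemma~\ref{lem:transfer} holds with $b_i=1$. That lemma, applied to $z(\cdot+1)$, gives a contradiction.
\end{proof}

Boundaries of convex sets have measure zero. Hence, from almost every state in $\Vc$, either safe convergence is possible or the least exponential growth rate of a safe trajectory is one of the $\sigma_j$.

\subsection{Characterization}

We say that constraint $i$ is \emph{locked} at the rate $\lambda>0$ if
\begin{align}\label{eq:locked}
 Ax+Bu=\lambda x,\ \ Cx+Du\ge0\ \Longrightarrow\ (Cx+Du)_i=0,
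\end{align}
and we let $\Ic(\lambda)$ be the set of locked constraints. This set is computed by linear programming.

Let $P$ be the matrix of Section~\ref{sec:growth} for the primal system. By Assumption~\ref{as:stab}, $[sI-A,\,-B]$ has full row rank for $\Re s>0$. Its Smith form then gives three facts. Exponential polynomial trajectories with exponents in $\Re s>0$ have the form $Z(\partial)\xi$. Those of~\eqref{eq:adjoint} with exponents in $\Re s<0$ correspond bijectively to such solutions of $P(-\partial)^\top\mu=0$. Finally, the zeros of $P_J$ in $\Re s>0$ are the invariant zeros of $(A,B,C_J,D_J)$ there.

By~\eqref{eq:tucker} for $P(\lambda)$, there are trajectories $(x_\lambda,u_\lambda)e^{\lambda t}$ of~\eqref{eq:system} and $(w_\lambda,\mu_\lambda)e^{-\lambda t}$ of~\eqref{eq:adjoint} such that $\mu_\lambda\ge0$ has support $\Ic(\lambda)$ and $Cx_\lambda+Du_\lambda\ge0$ has the complementary support. We call them \emph{complementary modes}. On a regular interval in $(0,\infty)$ we have $\Ic=J$, so the one-sided limits $\Ic(\sigma-)$ and $\Ic(\sigma+)$ exist for $\sigma>0$.

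\begin{theorem}\longthmtitle{Characterization of escape rates}\label{thm:certificate}
Under Assumptions~\ref{as:origin}--\ref{as:stab}, $\sigma>0$ is an escape rate if and only if there are exponential polynomial trajectories $(x,u)$ of~\eqref{eq:system} and $(w,\mu)$ of~\eqref{eq:adjoint}, with exponents on $\Re s=\sigma$ and $\Re s=-\sigma$ respectively, such that
\begin{align}\label{eq:certificate}
 Cx+Du\ge0,\ \ \mu\ge0\ \text{ on }[0,\infty),\quad w(0)^\top x(0)>0 .
\end{align}
With $J=\Ic(\sigma)$, they can be chosen so that
\begin{align}\label{eq:pure}
 (Cx+Du)_J\equiv0,\qquad \mu_{J^c}\equiv0 .
\end{align}
In particular, the escape rates do not depend on $d$.
\end{theorem}
\begin{proof}
Suppose that~\eqref{eq:certificate} holds. Along a safe trajectory $\bar x=O(t^Ne^{\lambda t})$ with $\lambda<\sigma$, we have $w^\top\bar x\to0$. By~\eqref{eq:balance}, $w(0)^\top\bar x(0)\le\int_0^\infty d^\top\mu$. Thus the functional $w(0)^\top$ is bounded above on $\Vc_\lambda$. It is unbounded on $\Vc_\sigma$, since all positive multiples of $(x,u)$ are safe. Hence $\sigma$ is an escape rate.

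Conversely, let $\sigma=\sigma_j$. Choose a positive primal solution $z\in\Ec_\sigma$ with $\vartheta=1$ and $x(0)\notin\Vc_{\sigma_{j-1}}$, and take $z^*$ as in~\eqref{eq:witness}. The functions $e^{-\sigma t}z(t+1)$ and $e^{\sigma t}z^*(t)$ lie in $\Ec_0$. They are positive solutions of the paired systems obtained by replacing $\partial$ with $\partial+\sigma$ and $\partial-\sigma$, respectively. Apply Proposition~\ref{prop:key} and restore the exponential factors. The new $\vartheta$ is constant and has exponents on $\Re s=\sigma$, so it vanishes. This gives~\eqref{eq:certificate}.

For~\eqref{eq:pure}, call the part of an exponential polynomial with real exponent its \emph{mean}. The mean of a trajectory is a trajectory. The highest power of $t$ in a nonzero, nonnegative output multiplies a nonnegative trigonometric polynomial, whose average is positive. So the mean of that output has the same degree and a positive leading coefficient.

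Suppose that $(Cx+Du)_J$ is nonzero, of degree $k$. Apply $(\partial-\sigma)^{k+1}$ to the mean of $(x,u)$. The outputs in $J$ then vanish, and the others are eventually nonnegative. By~\eqref{eq:balance}, the pairing of this trajectory with $w_\sigma e^{-\sigma t}$ is $k!$ times the coefficient of $t^ke^{\sigma t}$ in $\mu_\sigma^\top(Cx+Du)$, which is positive. After a time shift, this pair satisfies~\eqref{eq:certificate} and~\eqref{eq:pure}. If $\mu_{J^c}$ is nonzero, the symmetric argument applies with the mode $x_\sigma e^{\sigma t}$.
\end{proof}

Condition~\eqref{eq:pure} places $(x,u)$ in the zero dynamics of the locked constraints. This leads to explicit tests. We call $\sigma>0$ a \emph{threshold} if
\begin{align*}
 \Ic(\sigma-)\subsetneq\Ic(\sigma)\subsetneq\Ic(\sigma+).
\end{align*}

\begin{corollary}\longthmtitle{Tests by invariant zeros}\label{cor:tests}
Let $\sigma>0$ and $J=\Ic(\sigma)$. Let $n_\sigma$ be the number of invariant zeros of $(A,B,C_J,D_J)$ on $\Re s=\sigma$, with multiplicity.
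\begin{enumerate}
\item If $n_\sigma=0$, then $\sigma$ is not an escape rate.
\item If $n_\sigma\ge1$ and $\sigma$ is not a threshold, then it is an escape rate.
\item If $n_\sigma=1$ and $\sigma$ is a threshold, then it is an escape rate if and only if $w_\sigma^\top x_\sigma>0$, for any one choice of complementary modes.
\end{enumerate}
\end{corollary}
\begin{proof}
Consider all exponential polynomial trajectories with the exponents of Theorem~\ref{thm:certificate} that satisfy~\eqref{eq:pure}, without sign conditions. On them, $w^\top x$ is a bilinear form that is constant in time. We compute its rank.

Write $P_J=U\Delta W$ in Smith form. Let $\xi^c$ equal $\xi$ for $t\ge0$ and vanish for $t\le-1$, and put $\zeta=W(\partial)\xi^c$ and $\nu=U(-\partial)^\top\mu_J$. By~\eqref{eq:balance},
\begin{align*}
 w^\top x=\int_\real\mu_J^\top P_J(\partial)\xi^c=\sum_k\int_\real\nu_k\,\Delta_k(\partial)\zeta_k .
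\end{align*}
For $\Delta_k\ne0$, the $k$th term is the Lagrange bracket between $\ker\Delta_k(-\partial)$ and $\ker\Delta_k(\partial)$. This bracket is nondegenerate and couples the exponent $s$ only with $-s$. Hence the form has rank $n_\sigma$, which proves 1). Its null spaces consist of the trajectories with $\xi=Q(\partial)\xi'$, where $P_JQ=0$, and of the adjoint trajectories with $\mu_J=Q(-\partial)\mu'$, where $Q^\top P_J=0$. Here $Q$ is a polynomial matrix, and $\xi'$ and $\mu'$ are exponential polynomials.

For 2), suppose first that $\Ic(\lambda)\not\subset\Ic(\lambda')$ for some $0<\lambda<\lambda'$. By~\eqref{eq:balance},
\begin{align*}
 (\lambda'-\lambda)w_\lambda^\top x_{\lambda'}=\mu_\lambda^\top(Cx_{\lambda'}+Du_{\lambda'})>0 .
\end{align*}
As in the first part of the proof of Theorem~\ref{thm:certificate}, there is then an escape rate in $[\lambda,\lambda']$. Shrinking this interval to $\sigma$ proves 2) unless $\Ic(\sigma-)\subset J\subset\Ic(\sigma+)$. In that case, one of the inclusions is an equality.

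Suppose that $\Ic(\sigma+)=J$. Since $n_\sigma\ge1$, some adjoint trajectory without powers of $t$ lies outside the null space. Adding a suitable small multiple of it to $(w_\sigma,\mu_\sigma)e^{-\sigma t}$ gives one with $\mu\ge0$ outside the null space. Choose a trajectory that pairs positively with it. Take $v$ from a regular interval $(\sigma,b)$, and add $v(\partial)(t^Ne^{\sigma t})$ to $\xi_2$. This does not change the pairing, and for large $N$ it makes the outputs in $J^c$ eventually positive. A time shift gives~\eqref{eq:certificate}. The case $\Ic(\sigma-)=J$ is symmetric, using $\ell(-\partial)(t^Ne^{-\sigma t})$ with $\ell$ from a regular interval $(a,\sigma)$.

For 3), the form has rank one, so it is a product $f^*(w,\mu)f(x,u)$ of linear functionals. We claim that $f\ne0$ on the convex set of trajectories whose outputs in $J^c$ are all nonnegative and not identically zero. Otherwise, the mean of such a trajectory has $\xi=Q(\partial)\xi'$ with $P_JQ=0$. The vector $Q(\lambda)\hat\xi'(\lambda)$ is annihilated by $P_J(\lambda)$, and its image under each row of $P_{J^c}(\lambda)$ tends to $+\infty$ as $\lambda\downarrow\sigma$. This gives $\Ic(\sigma+)\subset J$, which is false at a threshold.

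Thus $f$ has the sign of its value at the mode on this convex set. Adding small multiples of the mode shows that it never has the opposite sign when $Cx+Du\ge0$. The same argument applies to $f^*$, since $J\not\subset\Ic(\sigma-)$. Hence~\eqref{eq:certificate} and~\eqref{eq:pure} can hold exactly when $w_\sigma^\top x_\sigma>0$.
\end{proof}

\begin{remark}\label{rem:classical}
If the rows of $[C,\,D]$ come in opposite pairs, then $\Ic\equiv[p]$, and the escape rates are the real parts of the invariant zeros in $\Re s>0$. If $p=1$ and the constraint has a nonzero transfer function, then $\Ic$ is empty except at the real zeros, and the escape rates are the positive real zeros. These cases correspond to the classical obstructions for bounded~\cite{sontag,saberi} and one-sided~\cite{brammer,heemels} constraints. Thresholds occur in neither.
\end{remark}

\section{Stable Safety Filters}\label{sec:filters}

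In this section we show that escape rates are the only obstruction to semiglobal stabilization by a safety filter. We keep the nominal gain $K$ and an arbitrary weight $G\succ0$, and add one state $\eta$ with $\dot\eta=-\gamma\eta$. Given affine functions $h_j(x,\eta)$, the filter is
\begin{align}
 u^*(x,\eta)=\arg\min_u\ &\tfrac12(u+Kx)^\top G(u+Kx)\label{eq:filter}\\
 \text{s.t. }&\eqref{eq:constraints},\quad \dot h_j+\alpha h_j\ge0\ \text{ for all }j.\notag
\end{align}
Let $\Sc$ be the set where $0\le\eta\le1$ and all $h_j\ge0$. Let $\mathcal O$ be the set of states from which $u=-Kx$ is safe.

\begin{theorem}\longthmtitle{Existence of stable safety filters}\label{thm:filter}
Under Assumptions~\ref{as:origin}--\ref{as:stab}, let $\Xc\subset\Int(\Nc)$ and $\Xc_0\subset\Int(\mathcal O)$ be compact. There are $\alpha>\gamma>0$, $c>0$ and finitely many affine $h_j$ such that $\Xc\times\{1\}\subset\Sc$ and:
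\begin{enumerate}
\item on $\Sc$,~\eqref{eq:filter} is feasible, $u^*$ is Lipschitz, and $u^*=-Kx$ whenever $x\in\Xc_0$;
\item closed-loop trajectories from $\Sc$ remain in $\Sc$, are safe, and satisfy $\norm{x(t)}\le ce^{-\gamma t}\norm{x(0)}$.
\end{enumerate}
Such filters exist for every compact $\Xc\subset\Int(\Vc)$ if and only if there is no escape rate.
\end{theorem}
\begin{proof}
Choose finitely many points of $\Int(\Nc)$ whose convex hull contains $\Xc\cup\{0\}$ in its interior. Each has a convergent trajectory with $Cx+Du+d\ge2\delta d$ for some $\delta>0$. Switch to the nominal controller near the origin and mollify, which moves the points only slightly. The inputs then have the form $-Kx+g(t)$, with $g$ smooth and compactly supported. From each point, run the Euler scheme
\begin{align*}
 x_{k+1}=x_k+\frac{(A+\gamma I)x_k+Bu_k}{\alpha-\gamma},
\end{align*}
with $u_k=-Kx_k+g(k/(\alpha-\gamma))$. For small $\gamma$ and large $\alpha$, $A_0+\gamma I$ is Hurwitz, and the iterates stay uniformly close to the trajectory and tend to zero. Do the same with $g=0$ from points of $\Int(\mathcal O)$ surrounding $\Xc_0\cup\{0\}$.

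Let $\Omega_0$ be the convex hull of the latter iterates, and $\Omega_1$ that of all iterates. Both are polytopes, since the iterates converge to an interior point. By convexity, every $x\in\Omega_l$, $l\in\{0,1\}$, has an input $u$ in a fixed bounded set with
\begin{align}\label{eq:contractive}
 \alpha x+Ax+Bu\in(\alpha-\gamma)\Omega_l,\quad Cx+Du+d\ge\delta d,
\end{align}
and $u=-Kx$ if $l=0$.

Let $f_j$ be the outer facet normals of $\Omega_0+\Omega_1$. Let $a_j>0$ and $a_j+b_j\ge a_j$ be the maxima of $f_j^\top x$ on $\Omega_0$ and $\Omega_1$, and put $h_j=a_j+b_j\eta-f_j^\top x$. The slice of $\Sc$ at height $\eta$ is $(1-\eta)\Omega_0+\eta\Omega_1$. At a point of this slice, take the corresponding combination $u$ of the inputs in~\eqref{eq:contractive}. It satisfies
\begin{align*}
 \dot h_j+\alpha h_j\ge\gamma a_j,\quad Cx+Du+d\ge\delta d,\quad u+Kx=O(\eta).
\end{align*}
Thus~\eqref{eq:filter} is feasible on a neighborhood of $\Sc$. Its solution is continuous and piecewise affine there~\cite{bemporad}, and $\Sc$ is forward invariant. The uniform margins show that $-Kx$ is feasible when $\eta$ is small. It is also feasible when $x\in\Omega_0$, since $b_j\ge0$. In particular $u^*(0,\eta)=0$, so $\norm{u^*}=O(\norm{x})$ on $\Sc$. The filter is inactive after a fixed time, and the exponential bound follows.

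If there is no escape rate, then $\Nc=\Vc$ by Theorem~\ref{thm:rates}. Otherwise, every safe trajectory from the nonempty open set $\Int(\Vc)\setminus\Nc$ diverges.
\end{proof}

\section{Examples}\label{sec:examples}

We first revisit the single-input examples of~\cite{source}. By Remark~\ref{rem:classical}, in the example with a positive real zero, every safe controller diverges from an open set of viable states. The third-order examples have only a pair of unstable complex zeros, and hence no escape rate. The divergence reported for one of them is therefore due to the filter, and Theorem~\ref{thm:filter} removes it on any compact subset of $\Int(\Vc)$ without changing $K$.

Next, consider~\cite[Example 1]{multi}, where $A=\operatorname{diag}(-1,-2)$, $B=[1;1]$, and the constraints are $x_2+1\ge0$ and $x_1-\frac32x_2+1\ge0$. Here $P(s)=[s+1;\,(1-s)/2]$. The set $\Ic(\lambda)$ is $\emptyset$, $\{2\}$ and $\{1,2\}$ for $\lambda<1$, $\lambda=1$ and $\lambda>1$, respectively. The only candidate rate is the threshold $\sigma=1$, with $x_\sigma=[3;2]$ and $w_\sigma=[-\frac12;\frac12]$. Since $w_\sigma^\top x_\sigma<0$, there is no escape rate, in agreement with the convergence observed in~\cite{multi}. Reversing the first constraint to $1-x_2\ge0$ changes no zero of any subfamily of constraints. It reverses the order of the three sets, however, so $1$ becomes an escape rate.

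Corollary~\ref{cor:tests} leaves only thresholds with $n_\sigma\ge2$. Theorem~\ref{thm:certificate} still applies to them, but it cannot be reduced to polynomial inequalities in the data. Let $\omega_1=1$ and $\omega_2=\omega>1$, and consider the controllable system with states $r\in\real$, $q_1,q_2\in\mathbb C$ and real inputs $u_0,u_1,u_2$:
\begin{equation}\label{eq:example}
\begin{gathered}
 \dot r=r-u_0,\qquad \dot q_k=(1+\ii\omega_k)q_k+\ii u_k,\\
 |u_1|+|u_2|\le1+u_0,\qquad \Re(q_1+q_2)\le1+r .
\end{gathered}
\end{equation}

\begin{proposition}\longthmtitle{No semialgebraic test}\label{prop:arithmetic}
System~\eqref{eq:example} has $\Nc=\Vc$ if and only if $\omega$ is irrational. Hence, for $(n,m,p)=(5,3,5)$, the data satisfying Assumptions~\ref{as:origin}--\ref{as:stab} and $\Nc=\Vc$ do not form a semialgebraic set.
\end{proposition}
\begin{proof}
In~\eqref{eq:locked} we have $u_0=(1-\lambda)r$. For $\lambda<1$, the choice $r=1$, $q_k=0$ shows that $\Ic(\lambda)=\emptyset$. For $\lambda>1$, we have $|\Re q_k|\le|u_k|/(2(\lambda-1))$. Thus $0\le r-\Re(q_1+q_2)\le-u_0/(2(\lambda-1))$, and all constraints are locked. The full family has no zeros, because $r-\Re(q_1+q_2)$ observes the state. So only $\sigma=1$ can be an escape rate, and $\Ic(1)$ consists of the four input constraints.

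Trajectories satisfying~\eqref{eq:pure} have $u=0$. Their output is nonnegative exactly when their initial state satisfies $r\ge\sup_{t\ge0}\Re\sum_kq_ke^{\ii\omega_kt}$. The adjoint trajectories satisfying~\eqref{eq:pure} have
\begin{align*}
 w(t)^\top x=e^{-t}\Big(-\beta_0r+\Re\sum_k\beta_ke^{-\ii\omega_kt}q_k\Big).
\end{align*}
With $c_k(t)=\Re(\ii\beta_ke^{-\ii\omega_kt})$, the condition $\mu\ge0$ forces $|c_k|\le\beta_0$, that is, $|\beta_k|\le\beta_0$. Conversely, if this holds with $\beta_0>0$, we can take the four multipliers $e^{-t}(\beta_0\pm c_1)(\beta_0\pm c_2)/(4\beta_0)$.

By Theorem~\ref{thm:certificate}, $1$ is an escape rate if and only if some $q_1,q_2$ satisfy
\begin{align*}
 \sup_{t\ge0}\Re\big(q_1e^{\ii t}+q_2e^{\ii\omega t}\big)<|q_1|+|q_2| .
\end{align*}
This happens exactly when $(t,\omega t)$ is not dense in $\torus^2$, that is, when $\omega$ is rational. The data depend affinely on $\omega$, and the irrational numbers in $(1,\infty)$ do not form a semialgebraic set.
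\end{proof}

\section{Conclusions}

For stabilizable linear systems with affine constraints that hold strictly at the origin, we have characterized the finitely many exponential rates at which safety forces divergence. Their absence is necessary and sufficient for semiglobal stabilization of the interior of the viability kernel by a CBF-based filter with one extra state. These results concern the best possible controller, and do not decide the stability of a given filter. It remains open whether the condition of Theorem~\ref{thm:certificate} is decidable at thresholds with several zeros, how many barriers Theorem~\ref{thm:filter} needs, and what happens when the origin lies on the boundary of the constraints.

\begin{thebibliography}{99}

\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.

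\bibitem{chen} P.~Mestres, Y.~Chen, E.~Dall'Anese, and J.~Cort\'es, ``Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles,'' arXiv:2501.09289, 2025.

\bibitem{choi} J.~J. Choi, C.~J. Tomlin, S.~Sastry, and K.~Sreenath, ``When are safety filters safe? On minimum phase conditions of control barrier functions,'' arXiv:2508.07684, 2025.

\bibitem{source} P.~Mestres, S.~S. Mousavi, and A.~D. Ames, ``Dynamical properties of safety filters for linear systems and affine control barrier functions,'' arXiv:2603.17401, 2026.

\bibitem{multi} S.~S. Mousavi, P.~Mestres, and A.~D. Ames, ``Stability analysis in multi-constraint safety filters for linear systems,'' arXiv:2606.15942, 2026.

\bibitem{lawan} F.~Lawan, J.~Carrasco, and L.~Su, ``Safe stabilising full-order affine control barrier functions for linear systems (extended),'' arXiv:2609.12990, 2026.

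\bibitem{linear} P.~Mestres, S.~S. Mousavi, P.~Ong, and A.~D. Ames, ``Safe stabilizing linear feedback: Necessary and sufficient conditions, optimality, and margins,'' arXiv:2607.21794, 2026.

\bibitem{sontag} E.~D. Sontag, ``An algebraic approach to bounded controllability of linear systems,'' \emph{Int. J. Control}, vol.~39, no.~1, 1984.

\bibitem{saberi} A.~Saberi, J.~Han, and A.~A. Stoorvogel, ``Constrained stabilization problems for linear plants,'' \emph{Automatica}, vol.~38, no.~4, 2002.

\bibitem{stoorvogel} A.~A. Stoorvogel, A.~Saberi, and G.~Shi, ``Properties of recoverable region and semi-global stabilization in recoverable region for linear systems subject to constraints,'' \emph{Automatica}, vol.~40, no.~9, 2004.

\bibitem{darup} M.~Schulze Darup and M.~M\"onnigmann, ``On general relations between null-controllable and controlled invariant sets for linear constrained systems,'' in \emph{IEEE Conf. on Decision and Control}, 2014.

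\bibitem{brammer} R.~F. Brammer, ``Controllability in linear autonomous systems with positive controllers,'' \emph{SIAM J. Control}, vol.~10, no.~2, 1972.

\bibitem{heemels} W.~P.~M.~H. Heemels and M.~K. Camlibel, ``Controllability of linear systems with input and state constraints,'' in \emph{IEEE Conf. on Decision and Control}, 2007.

\bibitem{eising} J.~Eising and M.~K. Camlibel, ``A geometric approach to convex processes: From reachability to stabilizability,'' arXiv:2106.05128, 2021.

\bibitem{weitzman} M.~L. Weitzman, ``Duality theory for infinite horizon convex models,'' \emph{Management Science}, vol.~19, no.~7, 1973.

\bibitem{powers} V.~Powers and B.~Reznick, ``Polynomials that are positive on an interval,'' \emph{Trans. Amer. Math. Soc.}, vol.~352, no.~10, 2000.

\bibitem{einsiedler} M.~Einsiedler, R.~Mouat, and S.~Tuncel, ``When does a submodule of $(\real[x_1,\dots,x_k])^n$ contain a positive element?'' \emph{Monatsh. Math.}, vol.~140, 2003.

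\bibitem{blanchini} F.~Blanchini and S.~Miani, ``Constrained stabilization of continuous-time linear systems,'' \emph{Systems \& Control Letters}, vol.~28, no.~2, 1996.

\bibitem{nguyen} H.-N. Nguyen, P.-O. Gutman, S.~Olaru, and M.~Hovd, ``Implicit improved vertex control for uncertain, time-varying linear discrete-time systems with state and control constraints,'' \emph{Automatica}, vol.~49, no.~9, 2013.

\bibitem{hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, no.~4, 1952.

\bibitem{tucker} A.~W. Tucker, ``Dual systems of homogeneous linear relations,'' in \emph{Linear Inequalities and Related Systems}. Princeton Univ. Press, 1956.

\bibitem{polderman} J.~W. Polderman and J.~C. Willems, \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.

\bibitem{anselone} P.~M. Anselone and J.~Korevaar, ``Translation invariant subspaces of finite dimension,'' \emph{Proc. Amer. Math. Soc.}, vol.~15, 1964.

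\bibitem{bemporad} A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol.~38, no.~1, 2002.

\end{thebibliography}

\end{document}
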